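\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tX}{\widetilde X}
\newcommand{\argmin}{\mathop{\mathrm{arg\,min}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Distribution-Free Impute-then-Regress\\ with Second-Order Degrees of Freedom}
\author{Claude}
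\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When centers record different covariates, a common way to learn a joint predictor is to impute and then regress. For outcomes bounded by $m$, Ayme and Khellaf (2026) bound the excess risk of this strategy by the Ridge bias plus $8m^2\df_1/n$. Here $\df_1=\Tr\,\Sigma(\Sigma+\lambda I)^{-1}$, and $\Sigma$ is the second moment matrix of the imputed covariates. We construct a predictor for which $\df_1$ is replaced by a constant times $1+\df_2$, where $\df_2=\Tr\,\Sigma^2(\Sigma+\lambda I)^{-2}$. The bias term is unchanged, the model may be misspecified, and the covariates only need a second moment. The imputation can be any fixed rule or any rule trained on a separate fold. The gain is unbounded, and the new bound gives the minimax rate, up to universal constants, for every upper bound on the spectrum. In particular, dimension-free learning is possible exactly when the eigenvalue bounds are square-summable, whereas the earlier guarantee needs them to be summable. The optimal predictor takes exponential time. We also give a polynomial-time federated version, whose variance term is of order $m^2(1+\df_2)^2\log(n)/n$.
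\end{abstract}

\section{Introduction}

Institutions that train a model together rarely measure the same variables. \citet{AK26} call this situation \emph{covariate mismatch}. In high dimension they recommend filling in the missing blocks and running a truncated Ridge regression on the completed data. Their main theorem is a finite-sample bound for this method which assumes nothing about the shape of the covariate distribution. This matters because imputed data are a mixture over centers of possibly degenerate distributions, and a linear model for them is usually misspecified.

The variance term of that bound charges $s/\lambda$ for each eigenvalue $s$ below the penalty $\lambda$. Measurement noise and naive imputation both create many small eigenvalues, whose total charge can dominate the bound. In fixed design, the same eigenvalue costs only $(s/\lambda)^2$. In this paper we show that the quadratic cost is attainable in random design, without distributional assumptions and without knowing the covariance, and that the resulting rate is optimal.

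\paragraph{Our Contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{Second-order bound.} In Section~\ref{sec:main}, we prove the oracle inequality of \citet{AK26} with the second-order degrees of freedom in place of the effective dimension (Theorem~\ref{thm:main}). The bias keeps the constant one and no logarithm appears.
\item \textbf{Federated version.} In Section~\ref{sec:fed}, we give a polynomial-time predictor computed from summed statistics in $O(\log n)$ exchanges. Its guarantee is weaker, but is still distribution-free and free of the effective dimension (Theorem~\ref{thm:fed}).
\item \textbf{Optimality.} In Section~\ref{sec:minimax}, we prove a matching lower bound for every spectrum (Theorem~\ref{thm:minimax}). We also show that exchangeability of the completed data is not enough for a second-order bound.
\item \textbf{Consequences for covariate mismatch.} In Sections~\ref{sec:opt} and~\ref{sec:zero}, we sharpen the guarantees for optimal linear imputation and zero imputation. In a latent-factor model with $d\asymp n$, the bound for zero imputation goes from $n^{-1/2}$ to $n^{-2/3}$.
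\end{itemize}

\paragraph{Related Work.}
The closest results are those of \citet{AK26} and of \citet{MVZ23}, on which they rest. Both descend from the leave-one-out analysis of \citet{FW02}, and both involve the effective dimension $\df_1$, as do the classical rates of \citet{CD07}. The quantity $\df_2$ appears in analyses of Ridge regression under bounded leverage or concentration assumptions \citep{HKZ12,CM24,Bach24}, and in lower bounds for linear smoothers \citep{AL25}. A long spectral tail is known to act as an extra penalty, which negative regularization can undo at a price given by the squared tail eigenvalues \citep{KLS20,TB23,Zhao26}. \citet{DPR26} obtain minimax rates for Gaussian covariates with isotropic measurement error and unknown eigenvectors. These second-order upper bounds rely on regularity of the design. We know of no published one that is distribution-free.

Our construction borrows several tools: inner products with held-out points used as features \citep{BB06}, relaxed greedy steps \citep{Jones92}, progressive mixtures \citep{Yang00,Catoni04}, and the control of leverage by uniform subsampling \citep{Cohen15}. The lower bound adapts Gaussian mixture arguments of the kind used by \citet{MNS21}.

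\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|u\|_A^2=u^\top Au$, and $T_m$ for the projection of $\R$ onto $[-m,m]$. For $A\succeq0$ with eigenvalues $s_1(A)\ge s_2(A)\ge\cdots$ and $\lambda>0$, let
\[
\df_1(A,\lambda)=\sum_j\frac{s_j(A)}{s_j(A)+\lambda},\qquad
\df_2(A,\lambda)=\sum_j\Big(\frac{s_j(A)}{s_j(A)+\lambda}\Big)^2 .
\]
The letters $c,C$ denote positive universal constants.

\section{Background}

There are $K$ centers, and center $k$ records the coordinates $\obs(k)\subset[d]$. The triples $(H_i,X_i,Y_i)\in[K]\times\R^d\times\R$ are i.i.d., and only the coordinates $\obs(H_i)$ of $X_i$ are seen. An imputation $\I$ returns completed vectors $\tX_i\in\R^d$. The first $n$ pairs $(\tX_i,Y_i)$ are used for regression, and $(\tX,Y)=(\tX_{n+1},Y_{n+1})$ is the test pair. Throughout, $n\ge2$.

\begin{assumption}[Bounded outcome]\label{a:bound}
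$|Y|\le m$ almost surely, and $\Sigma^\I=\E[\tX\tX^\top]$ is finite.
\end{assumption}

\begin{assumption}[Exchangeability]\label{a:exch}
The pairs $(\tX_i,Y_i)_{i\in[n+1]}$ are exchangeable.
\end{assumption}

The benchmark is $R_\star(\F_\I)=\inf_\theta\E(Y-\theta^\top\tX)^2$. The excess risk of a predictor $\hat f$ and the Ridge bias are
\[
\mathcal E(\hat f)=\E(Y-\hat f(\tX))^2-R_\star(\F_\I),\qquad
B^\I_\lambda=\inf_\theta\big\{\E(Y-\theta^\top\tX)^2+\lambda\|\theta\|^2\big\}-R_\star(\F_\I).
\]
Theorem~3.2 of \citet{AK26} states that truncated Ridge regression has excess risk at most
\begin{equation}\label{eq:old}
B^\I_\lambda+\frac{8m^2}{n}\,d^\I_\lambda,\qquad d^\I_\lambda=\df_1(\Sigma^\I,\lambda).
\end{equation}
They work under the MCAR condition that $H$ is independent of $(X,Y)$. We use that condition only in Sections~\ref{sec:opt} and~\ref{sec:zero}.

\section{Impute-then-Regress at Second Order}\label{sec:itr}

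\subsection{Held-out Imputations}

\begin{assumption}[Held-out imputation]\label{a:held}
The pairs $(\tX_i,Y_i)_{i\in[n+1]}$ are i.i.d.\ conditionally on some $\sigma$-field $\G$.
\end{assumption}

This holds with trivial $\G$ for a fixed rule, such as zero imputation or optimal linear imputation. It also holds for any imputer, for example chained equations, that is trained on a separate fold and then applied record by record. In that case $\G$ is generated by the fold and the trained imputer, and the benchmark refers to this imputer. Assumption~\ref{a:held} implies Assumption~\ref{a:exch}. Proposition~\ref{prop:exch} shows that some such strengthening is needed.

Let $\Sigma_\G=\E[\tX\tX^\top\mid\G]$, and define the \emph{second-order degrees of freedom}
\[
d^\I_{2,\lambda}=\E\,\df_2(\Sigma_\G,\lambda).
\]
For a fixed rule this is $\df_2(\Sigma^\I,\lambda)$. Since $\df_2\le\df_1$ and $\df_1$ is concave, we always have $d^\I_{2,\lambda}\le d^\I_\lambda$. The ratio is unbounded: if $\Sigma_\G=I_d$ and $\lambda=\sqrt d$, then $d^\I_{2,\lambda}\le1$ and $d^\I_\lambda\ge\sqrt d/2$.

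\subsection{The Predictor and its Finite-Sample Bound}\label{sec:main}

Given finitely many predictors $g_k$ with values in $[-m,m]$ and $b$ validation pairs, their \emph{progressive mixture} is
\[
\frac1b\sum_{i=1}^b\sum_kp_{i,k}\,g_k,\qquad
p_{i,k}\propto\exp\Big(-\frac1{8m^2}\sum_{j<i}(Y_j-g_k(\tX_j))^2\Big),\quad\sum_kp_{i,k}=1 .
\]

\paragraph{One round.}
A round of size $b$ turns a predictor $f:\R^d\to[-m,m]$ into a new one, $f^+$. It uses three fresh blocks of data: a dictionary $\D$ of $2b$ pairs, a fitting block $\mathcal S$ of $b$ pairs, and a validation block $\mathcal V$ of $b$ pairs. Set $\Lambda=2\lambda b$ and $\eta=1/(8b)$.
\begin{enumerate}[leftmargin=*]
\item Draw $\ell$ uniformly in $\{b,\dots,2b-1\}$. From the first $\ell$ pairs of $\D$, form an offset and a feature map:
\[
o(x)=\frac{f(x)}2+\frac1\Lambda\sum_{j\le\ell}\big(Y_j-f(\tX_j)\big)\tX_j^\top x,\qquad
\psi(x)=\frac1\Lambda\Big(\sum_{j\le\ell}\tX_j\tX_j^\top\Big)^{1/2}x .
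\]
\item For $S\subset\mathcal S$ and $\kappa>0$, let $g_{S,\kappa}=T_m(o+\hat\beta^\top\psi)$, where
\[
\hat\beta=\argmin_{\beta\in\R^d}\sum_{i\in S}\big(Y_i-o(\tX_i)-\beta^\top\psi(\tX_i)\big)^2+\kappa\|\beta\|^2 .
\]
\item Let $f^+$ be the progressive mixture, on $\mathcal V$, of the $2^b$ predictors $g_{S,\eta(b+1)/2}$, $S\subset\mathcal S$.
\end{enumerate}

\paragraph{Schedule.}
Given $n'$ pairs, let $b_r=\lfloor(n'/32)(7/8)^r\rfloor$ for $r\ge0$. Start from $f=0$ and run one round for each nonzero $b_r$, from the largest index $r$ down to $r=0$. This uses $4\sum_rb_r\le n'$ pairs.

\paragraph{Final predictor.}
Run the schedule on the first $n'=\lfloor n/2\rfloor$ pairs. On the same pairs, compute the Ridge version of the Forster--Warmuth predictor, recalled in \eqref{eq:fw}. Let $\hat f_\lambda$ be the progressive mixture of these two predictors on the remaining pairs. Its only parameters are $\lambda$ and $m$.

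\begin{theorem}\label{thm:main}
Let $\lambda>0$. Under Assumptions~\ref{a:bound} and~\ref{a:held},
\begin{equation}\label{eq:main}
\mathcal E(\hat f_\lambda)\le B^\I_\lambda+\frac{Cm^2}{n}\big(1+d^\I_{2,\lambda}\big).
\end{equation}
Under Assumptions~\ref{a:bound} and~\ref{a:exch} alone, the same predictor satisfies
\begin{equation}\label{eq:safe}
\mathcal E(\hat f_\lambda)\le B^\I_\lambda+\frac{m^2}{n}\big(4d^\I_\lambda+12\big).
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:upper}. The new statement is \eqref{eq:main}. Inequality \eqref{eq:safe} follows from known arguments and serves as a safeguard: for every exchangeable imputation with $d^\I_\lambda\ge3$, the guarantee for $\hat f_\lambda$ is at least as good as \eqref{eq:old}.

Each step of a round has its own role. The features $\psi$ multiply two independent copies of the covariates, so their effective dimension depends on the square of the covariance. The offset $o$ is a gradient step from $f/2$. It makes the remaining correction small enough to be paid for by the strong convexity of the loss, with no lower bound on an empirical covariance matrix. Finally, the ideal correction is accurate only after a fraction $O((1+d^\I_{2,\lambda})/b)$ of the population is discarded, and the learner does not know which fraction. A uniformly chosen subset $S$ avoids $k$ given points with probability $2^{-k}$. The mixture therefore pays $O(k/b)$ to discard them, and no logarithm arises.

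\begin{remark}
One can tune $\lambda$ over a grid of $G$ values by a further progressive mixture on half of the data. This changes the constants and adds $16m^2\log(G)/n$.
\end{remark}

\subsection{Practical Federated Implementation}\label{sec:fed}

Step 3 enumerates subsets of records, which is neither efficient nor federated. It can be replaced by the following step.
\begin{enumerate}[leftmargin=*]
\item[$3'$.] For each power of two $s\le b$, let $g_s=g_{S,\eta(s+1)}$, where $S$ consists of the first $s$ pairs of $\mathcal S$. On $\mathcal V$, regress $Y$ on the features $f$ and $(g_s)_s$, adding $m^2$ times the squared norm of the coefficients to the sum of squares. Let $f^+$ be the fitted function, truncated by $T_m$.
\end{enumerate}
Let $\hat f^{\rm fed}_\lambda$ be the output of the schedule with $n'=n$ and step $3'$. Every quantity in a round is now a function of sums over records. Once the records are assigned to blocks at random, the centers can compute these sums locally. There are $O(\log n)$ rounds, each with three exchanges and $O(\log n)$ Ridge regressions.

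\begin{theorem}\label{thm:fed}
Let $\lambda>0$. Under Assumptions~\ref{a:bound} and~\ref{a:held},
\[
\mathcal E(\hat f^{\rm fed}_\lambda)\le B^\I_\lambda+\frac{Cm^2\log n}{n}\;\E\big[(1+\df_2(\Sigma_\G,\lambda))^2\big].
\]
\end{theorem}

This bound does not dominate \eqref{eq:old}, but it too can be smaller by an unbounded factor. For $\Sigma_\G=I_d$ and $\lambda=\sqrt d$, its variance term is of order $m^2\log(n)/n$, against $m^2\sqrt d/n$. Some sums involve very few records, so no privacy guarantee is implied.

\section{Theoretical Comparison of Methods}\label{sec:comp}

\subsection{Minimax Rate for Every Spectrum}\label{sec:minimax}

To assess optimality we take i.i.d.\ complete data, a case to which \eqref{eq:old} and \eqref{eq:main} both apply. Fix $L>0$ and $\mu_1\ge\dots\ge\mu_d>0$. Let $\mathcal P(\mu,L)$ be the set of laws of $(X,Y)$ such that $|Y|\le m$, $s_j(\E XX^\top)\le\mu_j$ for all $j$, and the linear risk has a minimizer of norm at most $L$. Let
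\[
\mathfrak M_n(\mu,L)=\inf_{\hat f}\sup_{\mathcal P(\mu,L)}\mathcal E(\hat f),
\]
where the infimum is over all predictors, linear or not.

\begin{theorem}\label{thm:minimax}
For all $n,d,\mu,L,m$, we have $c\,\varepsilon_n\le\mathfrak M_n(\mu,L)\le C\varepsilon_n$, where
\[
\varepsilon_n=\min\bigg\{m^2,\ \mu_1L^2,\ \inf_{\lambda>0}\Big[\lambda L^2+\frac{m^2}{n}\sum_{j=1}^d\Big(\frac{\mu_j}{\mu_j+\lambda}\Big)^2\Big]\bigg\}.
\]
\end{theorem}

The first two terms are attained by the zero predictor and the third by $\hat f_\lambda$.

\begin{corollary}\label{cor:hs}
Fix $m$, $L$ and a positive nonincreasing sequence $(\mu_j)_{j\ge1}$. Then $\sup_d\mathfrak M_n\to0$ as $n\to\infty$ if and only if $\sum_j\mu_j^2<\infty$. If $\mu_j=j^{-\alpha}$ with $\alpha>1/2$, then $\sup_d\mathfrak M_n\asymp n^{-\alpha/(\alpha+1)}$.
\end{corollary}

For $\alpha>1$ this is the rate of \citet{CD07}. For $1/2<\alpha\le1$, the effective dimension diverges with $d$ for every $\lambda$, so \eqref{eq:old} gives no dimension-free rate.

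The next result explains why \eqref{eq:main} is stated under Assumption~\ref{a:held}, and in terms of $\Sigma_\G$.

\begin{proposition}\label{prop:exch}
For every $n$ and $\lambda>0$ there is a dimension $d$ with the following property. For every predictor $\hat f$, there are exchangeable pairs $(\tX_i,Y_i)_{i\in[n+1]}$ with $|Y|=1$, $B^\I_\lambda\le\lambda$ and $\df_2(\Sigma^\I,\lambda)\le2$, for which $\mathcal E(\hat f)\ge1/6$.
\end{proposition}

\subsection{Optimal Linear Imputation}\label{sec:opt}

Assume from now on that $H$ is independent of $(X,Y)$, that $|Y|\le m$, and that $\Sigma=\E XX^\top$ is finite. Let $\theta_\star$ be a best linear predictor from the complete covariates and $\sigma^2$ its risk. Let $R_\star(\F_{\rm lin})$ be the smallest risk when each center uses its own linear predictor. The imputation $\I^{\rm opt}$ replaces each missing coordinate by its best linear approximation from the observed ones.

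\begin{corollary}\label{cor:opt}
With the imputation $\I^{\rm opt}$,
\[
\E(Y-\hat f_\lambda(\tX))^2\le R_\star(\F_{\rm lin})+\inf_\theta\big\{\|\theta-\theta_\star\|_\Sigma^2+\lambda\|\theta\|^2\big\}+\frac{Cm^2}{n}\big(1+\df_2(\Sigma,\lambda)\big).
\]
\end{corollary}

The bound that follows from Theorem~4.2 of \citet{AK26} has the same first two terms, and $8m^2\df_1(\Sigma,\lambda)/n$ as the third.

\subsection{Naive Imputation in the Typical Case}\label{sec:zero}

Following \citet{AK26}, let each center record each coordinate independently with probability $\tau$, and normalize the diagonal of $\Sigma$ to one. As in their simulations, suppose that $\Sigma=WW^\top+\Psi$, with $W\in\R^{d\times p}$ and $\Psi\succeq0$ diagonal.

\begin{corollary}\label{cor:zero}
With zero imputation, and on average over the masks,
\[
\E(Y-\hat f_\lambda(\tX))^2-\sigma^2\le\Big(\frac{1-\tau}{\tau}+\frac{\lambda}{\tau^2}\Big)\|\theta_\star\|^2+\frac{Cm^2}{n}\Big(1+Kp+\frac d{\lambda^2}\Big).
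\]
For $\hat f^{\rm fed}_\lambda$, the same holds with the last bracket squared and multiplied by $\log n$.
\end{corollary}

\paragraph{Takeaway.}
Fix $K,p,\tau,m$. Suppose that $d\asymp n$, $\Tr\,\Psi\asymp d$, and $\|\theta_\star\|^2\asymp1/d$, the usual scaling when the factors load on all coordinates. The mean of $d^\I_\lambda$ is at least $\tau\Tr\,\Psi/(1+\lambda)$. With the same control of the bias, \eqref{eq:old} therefore gives at best the order $n^{-1/2}$. Corollary~\ref{cor:zero} gives $n^{-2/3}$ for $\hat f_\lambda$, with $\lambda=n^{1/3}$. It gives $n^{-3/5}\log n$ for the federated predictor, with $\lambda=n^{2/5}$.

\section{Discussion}

With a fixed or held-out imputation, the distribution-free cost of regression is governed by the second-order degrees of freedom. The predictors that achieve this are not plain Ridge regression. Our results concern rates: the constant $C$ given by the proof is large, and we have not evaluated the predictors numerically. The main open question is computational. We do not know whether \eqref{eq:main} can be attained in polynomial time, since Theorem~\ref{thm:fed} loses a factor $(1+\df_2)\log n$. It would also be useful to identify stability conditions under which an imputer trained on the regression sample itself keeps the second-order bound.

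\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

Dividing $Y$ by $m$ divides all our predictors by $m$, and all risks and biases by $m^2$. We therefore take $m=1$ in Appendices~\ref{app:prior} and~\ref{app:upper}.

\section{Prior results}\label{app:prior}

Both $\df_1$ and $\df_2$ depend only on the nonzero eigenvalues, increase with $A$ in the Loewner order, and decrease with $\lambda$. The function $\df_1(\cdot,\lambda)$ is concave, and $\df_1(aA,\lambda)\le a\,\df_1(A,\lambda)$ for $a\ge1$. For $A,A'\succeq0$, monotonicity of the matrix inverse gives
\begin{equation}\label{eq:sub}
\df_1(A+A',\lambda)\le\mathrm{rank}(A)+\Tr(A')/\lambda .
\end{equation}

The first lemma is the leave-one-out argument of \citet{FW02} and \citet{MVZ23}.

\begin{lemma}[Leave-one-out]\label{lem:loo}
Let $(\varphi_i,z_i)_{i\in[N]}$ be exchangeable and square-integrable, and let $\kappa>0$. Let $a_i$ be the residuals of the minimizer of $\sum_i(z_i-\beta^\top\varphi_i)^2+\kappa\|\beta\|^2$. Let $u_i$ be the residual at $i$ when term $i$ is left out of the fit. Define the leverage $h_i=\varphi_i^\top(\sum_j\varphi_j\varphi_j^\top+\kappa I)^{-1}\varphi_i\in[0,1)$. Then
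\[
a_i=(1-h_i)u_i,\qquad \min(u_i^2,4)\le a_i^2+8h_i,
\]
and for every fixed $\beta$,
\[
\E a_N^2\le\E(z_N-\beta^\top\varphi_N)^2+\frac\kappa N\|\beta\|^2,\qquad
\E h_N\le\frac1N\,\df_1\Big(\E\varphi_N\varphi_N^\top,\frac\kappa N\Big).
\]
\end{lemma}

\begin{proof}
The identity is the Sherman--Morrison formula. A minimum is at most a convex combination, so $\min(u_i^2,4)\le(1-h_i)^2u_i^2+4(1-(1-h_i)^2)\le a_i^2+8h_i$. Next, $\sum_ia_i^2$ is at most the objective at $\beta$, and $\sum_ih_i=\df_1(\sum_i\varphi_i\varphi_i^\top,\kappa)$. Take expectations, and use exchangeability and concavity.
\end{proof}

We will use the lemma with $z_i=y_i-o_i$, where $|y_i|\le1$ and $o_i$ is an offset. The truncated leave-one-out prediction of $y_i$ then has squared error at most $\min(u_i^2,4)$, even if the offset is unbounded.

\begin{lemma}[Progressive mixture; \citealp{Yang00,Catoni04}]\label{lem:mix}
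Let $(g_k)_{k\in\mathcal K}$ be finitely many fixed predictors with values in $[-1,1]$. Suppose that the $b$ validation pairs and the test pair $(X,Y)$ are exchangeable. For every fixed nonempty $\mathcal A\subset\mathcal K$, the progressive mixture $\bar g$ satisfies
\[
\E(Y-\bar g(X))^2\le\frac1{|\mathcal A|}\sum_{k\in\mathcal A}\E(Y-g_k(X))^2+\frac8b\log\frac{|\mathcal K|}{|\mathcal A|}.
\]
\end{lemma}

\begin{proof}
Let $\bar g_i=\sum_kp_{i,k}g_k$, and let $L_k$ be the total validation loss of $g_k$. For $|y|\le1$, the map $p\mapsto e^{-(y-p)^2/8}$ is concave on $[-1,1]$. Telescoping the normalizing constants and then applying Jensen's inequality on $\mathcal A$ gives
\[
\sum_{i=1}^b(Y_i-\bar g_i(X_i))^2\le-8\log\Big(\frac1{|\mathcal K|}\sum_ke^{-L_k/8}\Big)\le\frac1{|\mathcal A|}\sum_{k\in\mathcal A}L_k+8\log\frac{|\mathcal K|}{|\mathcal A|}.
\]
Take expectations, exchange pair $i$ with the test pair, and use convexity of the square.
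\end{proof}

\section{Proofs of Section~\ref{sec:itr}}\label{app:upper}

In Sections~\ref{app:approx} to~\ref{app:fedround} we condition on $\G$, so the completed pairs are i.i.d. We drop the tildes and write $\Sigma$ for $\Sigma_\G$. Let $R(g)$ be the risk of a fixed predictor $g$, and set
\[
J=\min_\theta\big\{\E(Y-\theta^\top X)^2+\lambda\|\theta\|^2\big\}\in[0,1],\qquad D=2+16\,\df_2(\Sigma,\lambda).
\]
Let $\theta_\lambda$ attain the minimum. We study one round of size $b$, with a fixed input $f$ such that $|f|\le1$. Put
\[
\Theta=\tfrac12(R(f)+J)\le\tfrac52,\qquad q=\lfloor\log_2b\rfloor+1 .
\]
The symbol $\E_\D$ denotes expectation given $\ell$ and the dictionary, and $(X,Y)$ is a fresh pair.

\subsection{A good correction exists}\label{app:approx}

\begin{lemma}\label{lem:approx}
There are a vector $\beta^\circ$ and a function $w:\R^d\to(0,1]$, both determined by $\ell$ and the dictionary, such that the variables
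\begin{gather*}
U=\E_\D\big[w(X)\big(Y-o(X)-\beta^{\circ\top}\psi(X)\big)^2\big]+\eta\|\beta^\circ\|^2,\\
\pi=\E_\D[1-w(X)],\qquad \mathcal N=\df_1\big(\E_\D[\psi(X)\psi(X)^\top],\eta\big)
\end{gather*}
satisfy
\[
\E U\le\Theta+\frac{6D}b,\qquad\E\pi\le\frac{2D}b,\qquad\Pb\Big(\pi>\frac{4Dq}b\Big)\le\frac1b,\qquad\E\mathcal N\le D .
\]
\end{lemma}

The objects $\beta^\circ$ and $w$ also depend on the unknown distribution. They are used only in the analysis.

\begin{proof}
\textbf{Step 1: an auxiliary regression.}
Let $e=Y-f(X)$, so that $|e|\le2$. Let $P$ be the orthogonal projection onto the span of $\theta_\lambda$, $\E[eX]$, and the eigenvectors of $\Sigma$ with eigenvalue above $\lambda/3$. Set
\[
Q=I-P,\qquad\Gamma=\frac3\lambda Q\Sigma Q,\qquad\Omega=P+\Gamma,\qquad\varphi(x)=\Omega^{1/2}x .
\]
The matrix $Q\Sigma Q$ is a compression of the part of $\Sigma$ with eigenvalues $s_j\le\lambda/3$. Hence $0\preceq\Gamma\preceq Q$ and $\Tr((Q\Sigma Q)^2)\le\sum_{s_j\le\lambda/3}s_j^2$. The matrix $\E\varphi\varphi^\top$ has the nonzero eigenvalues of $\Sigma^{1/2}(P+\Gamma)\Sigma^{1/2}$, so \eqref{eq:sub} gives
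\begin{equation}\label{eq:D}
\df_1(\E\varphi\varphi^\top,\lambda)\le2+\#\{j:s_j>\lambda/3\}+\sum_{s_j\le\lambda/3}\frac{3s_j^2}{\lambda^2}\le D .
\end{equation}

For $b\le k\le2b$, regress $Y_j-f(X_j)/2$ on $\varphi(X_j)$ over the first $k$ dictionary pairs, with penalty $\Lambda$. Let $\omega_k$ be the coefficient and $\mathbf a\in\R^k$ the vector of residuals. The normal equations read
\[
\omega_k=\Omega^{1/2}v_k,\qquad v_k=\frac1\Lambda\sum_{j\le k}a_jX_j .
\]
With $\mathbf e=(Y_j-f(X_j))_{j\le k}$, define
\[
\alpha_k=\frac1k\E\|\mathbf a\|^2,\qquad\delta_k=\frac1k\E\|\mathbf a-\mathbf e\|^2,\qquad\gamma_k=\E\|Qv_k\|_\Sigma^2 .
\]

\textbf{Step 2: in-sample bound.}
Let $\omega^*=\theta_\lambda/2$ and $\mathbf e^*=(Y_j-\theta_\lambda^\top X_j)_{j\le k}$. Since $\Omega^{1/2}\omega^*=\omega^*$, the residuals of $\omega^*$ are $\mathbf a^*=(\mathbf e+\mathbf e^*)/2$. Expanding the quadratic objective around its minimizer,
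\[
\|\mathbf a^*\|^2+\Lambda\|\omega^*\|^2=\|\mathbf a\|^2+\|\mathbf a-\mathbf a^*\|^2+\Lambda\|\omega_k\|^2+\Lambda\|\omega_k-\omega^*\|^2 .
\]
As $Q\omega^*=0$, the last two terms add up to at least
\[
2\Lambda\|Q\omega_k\|^2=2\Lambda\,v_k^\top\Gamma v_k=12b\|Qv_k\|_\Sigma^2\ge6k\|Qv_k\|_\Sigma^2 .
\]
Add $\|\mathbf a^*-\mathbf e\|^2$ to both sides, and use
\[
\|\mathbf a^*\|^2+\|\mathbf a^*-\mathbf e\|^2=\tfrac12\big(\|\mathbf e\|^2+\|\mathbf e^*\|^2\big),\qquad
\|\mathbf a-\mathbf a^*\|^2+\|\mathbf a^*-\mathbf e\|^2\ge\tfrac12\|\mathbf a-\mathbf e\|^2 .
\]
Also $\Lambda\|\omega^*\|^2\le k\lambda\|\theta_\lambda\|^2/2$. Dividing by $k$ and taking expectations,
\begin{equation}\label{eq:budget}
\alpha_k+\tfrac12\delta_k+6\gamma_k\le\Theta\qquad(b\le k\le2b).
\end{equation}

\textbf{Step 3: choice of $\beta^\circ$ and $w$.}
Fix the value of $\ell$ and take $k=\ell$. Let $\mathbf X$ be the matrix with rows $X_1^\top,\dots,X_\ell^\top$. By the singular value decomposition, $\mathbf X^\top=(\mathbf X^\top\mathbf X)^{1/2}O$ for a matrix $O$ of operator norm at most one. Set $\beta^\circ=O(\mathbf a-\mathbf e)$. Then
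\begin{equation}\label{eq:F}
F(x):=o(x)+\beta^{\circ\top}\psi(x)=\tfrac12f(x)+v_\ell^\top x,\qquad
\eta\,\E\|\beta^\circ\|^2\le\frac{\ell\,\delta_\ell}{8b}\le\frac{\delta_\ell}4 .
\end{equation}
Let $h(x)$ be the leverage of $x$ when it is added as point $\ell+1$ to the auxiliary regression, and set $w=(1-h)^2$. Since $\Lambda/(\ell+1)\ge\lambda$, Lemma~\ref{lem:loo} and \eqref{eq:D} give $\E h(X)\le D/b$. As $1-w\le2h$, we get $\E\pi\le2D/b$.

For the tail bound, form $q$ disjoint groups of $\lfloor b/q\rfloor$ points among the first $b$ dictionary points. Removing points increases leverage, so $h\le h^{(r)}$, where $h^{(r)}$ is computed from group $r$ only. As above, $\E h^{(r)}(X)\le D/(\lfloor b/q\rfloor+1)\le Dq/b$. The variables $\E_\D h^{(r)}(X)$, $r\in[q]$, are independent, and each exceeds $2Dq/b$ with probability at most $1/2$. Hence $\Pb(\pi>4Dq/b)\le2^{-q}\le1/b$.

\textbf{Step 4: out-of-sample bound.}
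The difference between $F(X)$ and the auxiliary prediction $f(X)/2+\omega_\ell^\top\varphi(X)$ is
\[
t=X^\top(Q-\Gamma)v_\ell .
\]
Since $\E[eX]$ lies in the range of $P$, and $0\preceq\Gamma\preceq Q$,
\begin{equation}\label{eq:t}
\E_\D[et]=0,\qquad
\E_\D[t^2]=\frac\lambda3\,v_\ell^\top(Q-\Gamma)\Gamma(Q-\Gamma)v_\ell\le\|Qv_\ell\|_\Sigma^2 .
\end{equation}
Let $a'$ be the residual of $(X,Y)$ when it is included as point $\ell+1$ in the auxiliary regression. By exchangeability, $\E a'^2=\alpha_{\ell+1}$ and $\E(a'-e)^2=\delta_{\ell+1}$. With $h=h(X)$, Lemma~\ref{lem:loo} gives $(1-h)(Y-F(X))=a'-(1-h)t$. Writing $(1-h)a'=e+(1-h)(a'-e)-he$, we obtain
\begin{align*}
w(X)(Y-F(X))^2&\le a'^2-2et+2|a'-e||t|+4h|t|+t^2\\
&\le a'^2-2et+\tfrac14(a'-e)^2+6t^2+4h .
\end{align*}
Let $A_k=\alpha_k+\delta_k/4\in[0,\Theta]$. By \eqref{eq:F}, \eqref{eq:t} and then \eqref{eq:budget},
\[
\E[U\mid\ell]\le A_{\ell+1}+6\gamma_\ell+\frac{\delta_\ell}4+\frac{4D}b\le\Theta+A_{\ell+1}-A_\ell+\frac{4D}b .
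\]
The differences telescope when we average over $\ell\in\{b,\dots,2b-1\}$. Thus $\E U\le\Theta+(5/2+4D)/b\le\Theta+6D/b$.

\textbf{Step 5: degrees of freedom.}
The matrix $\eta^{-1}\E_\D[\psi\psi^\top]$ has the same eigenvalues as $(8b/\Lambda^2)\,\Sigma^{1/2}\mathbf X^\top\mathbf X\,\Sigma^{1/2}$, whose expectation is at most $4\Sigma^2/\lambda^2$. By concavity and the inequality $(s+\lambda)^2\le\frac54(4s^2+\lambda^2)$,
\[
\E\mathcal N\le\sum_j\frac{4s_j^2}{4s_j^2+\lambda^2}\le5\,\df_2(\Sigma,\lambda)\le D.\qedhere
\]
\end{proof}

\subsection{One round with step 3}

\begin{lemma}\label{lem:round}
With step 3, $\E R(f^+)-J\le\frac12(R(f)-J)+42D/b$.
\end{lemma}

\begin{proof}
Condition on $\ell$ and the dictionary. Index the fitting block by $[b]$ and the fresh pair by $b+1$. For the analysis only, attach to each pair, independently across pairs, a mark $\zeta_i\sim\mathrm{Bernoulli}(w(X_i))$ and an independent fair coin $\epsilon_i\in\{0,1\}$. Put $I_i=\epsilon_i\zeta_i$ and $S=\{i\le b:I_i=1\}$. Write $g_S$ for $g_{S,\eta(b+1)/2}$.

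Apply Lemma~\ref{lem:loo} to the i.i.d.\ rows $\big(I_i\psi(X_i),\,I_i(Y_i-o(X_i))\big)$, with $N=b+1$, $\kappa/N=\eta/2$ and $\beta=\beta^\circ$. The fit without the last row is the one that defines $g_S$. The second moment of the features is at most $\frac12\E_\D[\psi\psi^\top]$. Since $\E[I_i\mid X_i,Y_i]=w(X_i)/2$, the lemma gives
\[
\tfrac12\,\E_\D\big[w(X)(Y-g_S(X))^2\big]\le\tfrac12U+\frac{8\mathcal N}{b+1}.
\]
The loss of $g_S$ is at most $4$, so $\E_\D R(g_S)\le U+4\pi+16\mathcal N/b$.

Given the fitting block and its marks, $S$ is uniform on the family $\mathcal A$ of subsets of $\{i\le b:\zeta_i=1\}$. This family is independent of the validation block, and $\E_\D\log(2^b/|\mathcal A|)=b\pi\log2$. Lemma~\ref{lem:mix} therefore yields
\[
\E_\D R(f^+)\le\E_\D R(g_S)+8\pi\log2\le U+10\pi+\frac{16\mathcal N}b .
\]
By Lemma~\ref{lem:approx}, the expectation of the right side is at most $\Theta+42D/b$.
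\end{proof}

\subsection{One round with step $3'$}\label{app:fedround}

\begin{lemma}\label{lem:fedround}
With step $3'$, $\E R(f^+)-J\le\frac34(R(f)-J)+73D^2q/b$.
\end{lemma}

\begin{proof}
If $b<8Dq$, then $73D^2q/b\ge4\ge R(f^+)$ and the claim holds. Otherwise choose a power of two $s$ with $b/(16Dq)\le s\le b/(8Dq)$. The last regression has $q+1$ features and penalty one. Lemma~\ref{lem:loo}, with a coordinate vector as $\beta$, gives
\begin{equation}\label{eq:val}
\E R(f^+)\le\E\min\{R(f),R(g_s)\}+\frac{17q}b=R(f)-\E\big(R(f)-R(g_s)\big)_++\frac{17q}b .
\end{equation}

Condition on $\ell$ and the dictionary, and introduce the marks $\zeta_i$ as before. The event $E=\{\zeta_1=\dots=\zeta_s=1\}$ has probability $(1-\pi)^s$. Given $E$, the first $s$ fitting pairs are i.i.d., with density $w(x)/(1-\pi)$ relative to the original law. Apply Lemma~\ref{lem:loo} under this tilted law, with $N=s+1$ and $\kappa/N=\eta$. The second moment of $\psi$ is multiplied by at most $1/(1-\pi)$, and so is $\df_1$. Multiplying the resulting inequality by $1-\pi$ gives
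\[
\E_\D\big[w(X)(Y-g_s(X))^2\,\big|\,E\big]\le U+\frac{8\mathcal N}s .
\]
Hence $\E_\D[R(g_s)\mid E]\le U':=U+4\pi+8\mathcal N/s$.

If $\pi\le4Dq/b$, then $(1-\pi)^s\ge1-s\pi\ge1/2$. Also $(R(f)-U')_+\le4$. By Jensen's inequality on $E$,
\[
\E_\D\big(R(f)-R(g_s)\big)_+\ge(1-\pi)^s\big(R(f)-U'\big)_+\ge\tfrac12\big(R(f)-U'\big)-2\cdot\mathbf 1\{\pi>4Dq/b\}.
\]
Lemma~\ref{lem:approx} gives $\E U'\le\Theta+(14D+128D^2q)/b$. Substituting in \eqref{eq:val},
\[
\E R(f^+)\le\frac{R(f)+\Theta}2+\frac{7D+64D^2q+2+17q}b .
\]
The last numerator is at most $73D^2q$, because $D\ge2$ and $q\ge1$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:fed}}

\textbf{The schedule.}
Work given $\G$. Each round uses fresh data, so Lemmas~\ref{lem:round} and~\ref{lem:fedround} apply conditionally on the earlier rounds. Let $V=42D$ for step 3, and $V=73D^2\log_2(2n')$ for step $3'$. Let $T$ be the number of rounds. Then $(7/8)^T<32/n'$, and $b_r\ge(n'/64)(7/8)^r$ for $r<T$. Since $0\le R(0)-J\le1$, unrolling either recursion shows that the output $g$ satisfies
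\[
\E[R(g)\mid\G]-J\le\Big(\frac34\Big)^T+V\sum_{r<T}\frac{(3/4)^r}{b_r}\le\frac{32+448V}{n'} .
\]
Now average over $\G$. The expectation of a minimum is at most the minimum of the expectations, so $\E J\le R_\star(\F_\I)+B^\I_\lambda$. With step $3'$ and $n'=n$, this proves Theorem~\ref{thm:fed}. With step 3 and $n'=\lfloor n/2\rfloor\ge n/3$, it proves \eqref{eq:main} for $g$.

\medskip\noindent\textbf{The safeguard.}
Here only Assumptions~\ref{a:bound} and~\ref{a:exch} are used. Let $\hat\theta$ be the Ridge coefficient on the first $n'=\lfloor n/2\rfloor$ pairs, with $\kappa=\lambda(n'+1)$. Let $h(x)$ be the leverage of $x$ when it is added to these pairs. The Forster--Warmuth predictor is
\begin{equation}\label{eq:fw}
g^{\rm FW}(x)=T_m\big((1-h(x))^2\,\hat\theta^\top x\big).
\end{equation}
For $|y|\le1$, $p\in\R$ and $h\in[0,1]$,
\[
\big(y-(1-h)^2p\big)^2-(1-h)^2(y-p)^2=\big(1-(1-h)^2\big)\big(y^2-(1-h)^2p^2\big)\le2h .
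\]
By Lemma~\ref{lem:loo}, $\mathcal E(g^{\rm FW})\le B^\I_\lambda+2d^\I_\lambda/(n'+1)\le B^\I_\lambda+4d^\I_\lambda/n$.

Given the first $n'$ pairs and the draws of $\ell$, the remaining pairs are exchangeable. Lemma~\ref{lem:mix} then gives
\[
\mathcal E(\hat f_\lambda)\le\min\{\mathcal E(g),\mathcal E(g^{\rm FW})\}+\frac{16\log2}n .
\]
Since $16\log2<12$, both \eqref{eq:main} and \eqref{eq:safe} follow.\qed

\section{Proofs of Section~\ref{sec:comp}}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Replacing $(X,Y)$ by $(LX/m,Y/m)$, we may assume that $m=L=1$. Write $\df_2(\mu,\lambda)$ for the sum in the definition of $\varepsilon_n$.

\textbf{Upper bound.}
The zero predictor has excess risk $\|\theta_\star\|_\Sigma^2\le\min(1,\mu_1)$. This also covers every $\lambda>\mu_1$ in the infimum. For $\lambda\le\mu_1$ we have $\df_2(\mu,\lambda)\ge1/4$ and $B^\I_\lambda\le\lambda$. Then \eqref{eq:main} is at most $\lambda+5C\df_2(\mu,\lambda)/n$.

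\textbf{Lower bound.}
Set $\lambda=\varepsilon_n/2$. Then $\lambda\le\min(1,\mu_1)$, and the definition of $\varepsilon_n$ gives
\begin{equation}\label{eq:mass}
\sum_j\min(1,\mu_j/\lambda)^2\ge\df_2(\mu,\lambda)\ge n\lambda .
\end{equation}
In the laws below, a pair is \emph{active} with probability $p$, and equals $(0,0)$ otherwise. On an active pair, $Y$ is a uniform sign.

\emph{Case $n\lambda<4$.} Take $p=\lambda/8$. On active pairs let $X=(\varsigma Y,0,\dots,0)$, where $\varsigma$ is an unknown uniform sign. Both laws belong to the class and have optimal linear risk zero. With probability at least $1-np\ge1/2$, no training pair is active, and then the outcome of an active test pair is a uniform sign given all observations. The Bayes risk is at least $p/2=\lambda/16$.

\emph{Case $n\lambda\ge4$: construction.} By \eqref{eq:mass}, $d\ge4$. We use only the first $d-2$ coordinates and set the others to zero. Let
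\[
p=\frac\lambda{8000},\qquad\nu_j=\min(1,\mu_{j+2}/\lambda),\qquad\Delta=\mathrm{diag}(\nu),\qquad Z=\sum_{j\le d-2}\nu_j^2\ge n\lambda-2\ge\frac{n\lambda}2 .
\]
For $\varsigma\in\{\pm1\}^{d-2}$, define
\[
v_j=\frac{\varsigma_j\nu_j}{\sqrt Z},\qquad M=2\nu_1I-\Delta,\qquad z=\frac{Mv}{\sqrt{v^\top Mv}} .
\]
Then $\|v\|=1$ and $\nu_1I\preceq M\preceq2\nu_1I$. Hence $\|z\|^2\le2\nu_1$, and $z_j=c_jv_j$ with $c_j\in(0,2]$ not depending on $\varsigma$. On an active pair let
\[
X=Y(v+Gz)+\Delta^{1/2}\xi,
\]
where $G$ is a uniform sign, $\xi$ is standard Gaussian, and $Y,G,\xi$ are independent. Then $\Sigma=p(vv^\top+zz^\top+\Delta)$ and $\E[XY]=pv$. The vector $z$ was chosen so that $(zz^\top+\Delta)v=2\nu_1v$. Thus $\theta_\star=v/(1+2\nu_1)$ minimizes the linear risk. Its norm is at most one, and its risk is $p-p/(1+2\nu_1)\le2p/3$. By Weyl's inequalities,
\[
s_1(\Sigma)\le4p\le\mu_1,\qquad s_2(\Sigma)\le3p\nu_1\le\mu_2,\qquad s_{j+2}(\Sigma)\le p\nu_j\le\mu_{j+2}.
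\]
So all these laws belong to the class.

\emph{Bayes risk.} Draw $\varsigma$ uniformly. Reveal to the learner which pairs are active and all the signs $G$, including those of the test pair. On an active pair,
\[
X_j/\sqrt{\nu_j}=Y\varsigma_jr_j+\xi_j,\qquad r_j=(1+Gc_j)\sqrt{\nu_j/Z},\qquad r_j^2\le9\nu_j/Z .
\]
Under the posterior, the $\varsigma_j$ are independent with means $\tanh T_j$, where $T_j=\sum_iY_ir_{ij}X_{ij}/\sqrt{\nu_j}$ and the sum is over active training pairs. Given $\varsigma$ and the revealed variables, $T_j$ is Gaussian with mean $\varsigma_j\varrho_j$ and variance $\varrho_j=\sum_ir_{ij}^2$. Since $\tanh^2x\le\min(1,x^2)$,
\[
\E\tanh^2T_j\le\E\min(1,\varrho_j+\varrho_j^2)\le2\E\varrho_j\le18np\,\nu_j/Z .
\]
Consider an active test pair. Given the training data, its sign $G$ and $Y=\pm1$, its standardized coordinates have the density
\[
p_\pm(x)=\prod_j\phi_j(x_j)\big(1\pm\tanh(T_j)\tanh(r_jx_j)\big),
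\]
where $\phi_j$ is the density of the equal mixture of the Gaussians with means $\pm r_j$ and unit variance. As above, $\int\phi_j(x)\tanh^2(r_jx)\,dx\le2r_j^2$. Given the training data and $G$, the mean square of the Bayes prediction is
\[
\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\sum_j4r_j^2\tanh^2T_j .
\]
The last step uses subadditivity of the squared Hellinger distance over products, and $(\sqrt{1+u}-\sqrt{1-u})^2\le2u^2$. The expectation of the right side is at most
\begin{equation}\label{eq:bayes}
\sum_j\frac{648\,np\,\nu_j^2}{Z^2}=\frac{648\,np}Z\le\frac16 .
\end{equation}
The Bayes risk is therefore at least $5p/6$, and the excess risk is at least $p/6=\lambda/48000$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hs}]
If $\sum_j\mu_j^2<\infty$, then $\df_2(\mu,\lambda)\le\sum_j\mu_j^2/\lambda^2$, so $\varepsilon_n=O(n^{-1/3})$ uniformly in $d$. Otherwise $\df_2(\mu,\lambda)\to\infty$ as $d\to\infty$ for every $\lambda$. As $\df_2$ decreases with $\lambda$, the infimum in $\varepsilon_n$ then diverges, and $\sup_d\varepsilon_n=\min(m^2,\mu_1L^2)$ for every $n$. If $\mu_j=j^{-\alpha}$ with $\alpha>1/2$, the infinite sum is of order $\lambda^{-1/\alpha}$ for $\lambda\le1$. Optimizing over $\lambda$ gives the rate.
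\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exch}]
Use the second construction above with $p=1$ and $\nu_j=1$ on $k=4000n$ coordinates. Then $Z=k$ and $z=v$, and \eqref{eq:bayes} shows that the Bayes risk is at least $5/6$.

Fix a unit vector $v_0\in\R^d$, with $d\ge k$. Draw $\varsigma$ uniformly, and then draw $O$ uniformly among the linear isometries $\R^k\to\R^d$ with $Ov=v_0$. The pairs $(\tX_i,Y_i)=(OX_i,Y_i)$ are exchangeable, with
\[
\Sigma^\I=3v_0v_0^\top+\frac{k-1}{d-1}(I-v_0v_0^\top),\qquad\E[\tX Y]=v_0 .
\]
The best linear predictor is $v_0/3$, with risk $2/3$. So $B^\I_\lambda\le\lambda$, and $\df_2(\Sigma^\I,\lambda)\le1+k^2/((d-1)\lambda^2)\le2$ for large $d$. If $v_0$ is uniform on the sphere, then $O$ is a uniform isometry independent of $\varsigma$, and applying it cannot lower the Bayes risk. Every predictor thus has risk at least $5/6$ for some $v_0$.
\end{proof}

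\begin{proof}[Proof of Corollary~\ref{cor:opt}]
We use the comparison of \citet{AK26}. Given $H=k$, each coordinate of $\tX$ is the $L^2$ projection of that of $X$ onto the span of $X_{\obs(k)}$. Hence $\Sigma^\I\preceq\Sigma$, and $\theta_\star^\top\tX$ is the projection of $Y$ onto the same span. It follows that
\[
\E(Y-\theta^\top\tX)^2=R_\star(\F_{\rm lin})+\|\theta-\theta_\star\|_{\Sigma^\I}^2\le R_\star(\F_{\rm lin})+\|\theta-\theta_\star\|_\Sigma^2 .
\]
Apply \eqref{eq:main} and the monotonicity of $\df_2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
Let $\G$ be generated by the masks, and let $M_k$ be the diagonal mask matrix of center $k$. Then
\[
\Sigma_\G=\sum_k\Pb(H=k)\,M_kWW^\top M_k+\sum_k\Pb(H=k)\,M_k\Psi .
\]
The first sum has rank at most $Kp$, and the second is at most $I$. All but $Kp$ eigenvalues are thus at most one, so $\df_2(\Sigma_\G,\lambda)\le Kp+d/\lambda^2$.

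For the bias we follow \citet{ABDS23} and \citet{AK26}. Given $(H,X,Y)$, the variable $\theta_\star^\top\tX/\tau$ has mean $\theta_\star^\top X$ and variance $\frac{1-\tau}\tau\sum_j\theta_{\star,j}^2X_j^2$ over the masks. Taking $\theta=\theta_\star/\tau$ gives
\[
R_\star(\F_\I)+B^\I_\lambda\le\sigma^2+\Big(\frac{1-\tau}\tau+\frac\lambda{\tau^2}\Big)\|\theta_\star\|^2 .
\]
Theorems~\ref{thm:main} and~\ref{thm:fed} conclude the proof.
\end{proof}

\end{document}
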